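# DEEP NETWORKS OF LINEAR WIDTH TRAIN AS LINEAR NETWORKS: THE TRAINING CURVE BEYOND THE NTK REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The scaling law of label-NTK alignment expresses the training loss of a very wide network as a trace over the spectrum of its neural tangent kernel (NTK). The same law indicates that the NTK cannot stay constant once the width $m$ is comparable to the sample size $n$. We determine the dynamics in this regime for fully-connected networks of any depth, with a centered activation, a bounded input Gram matrix and Gaussian labels. We prove that gradient descent on all layers, with any constant step size, follows an explicit deep *linear* network. Consequently, the bulk of the NTK evolves through one scalar per layer, and the loss at each step is a polynomial in $n/m$ whose constant term is the trace formula. Finally, for separated inputs and a small constant step size, gradient descent reaches a global minimum from the standard Gaussian initialization as soon as the network has $n$ hidden neurons in total.

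## 1 INTRODUCTION

NTK theory describes training by linearizing a network in its parameters (Jacot et al., 2018; Lee et al., 2019). Anonymous (2027) sharpened this description using an empirical scaling law; see also Marreddy & Liu (2026). For the eigenpairs $(\lambda_i,\mathbf v_i)$ of the NTK $K$, the initial residual satisfies $\langle \mathbf v_i,\mathbf r_0\rangle^2\approx c\lambda_i$. They deduce the trace formula

$$\mathcal L_t\approx \tfrac c2\,\mathrm{tr}[(I-\eta K)^{2t}K]. \tag{1}$$

When the initial loss is of order $n$, their proof needs width at least of order $n^{3L+2}$ for $L$ hidden layers. Their convergence experiments on fully-connected networks use $m=512$ and $n=1000$. They leave open how the residual and the NTK evolve outside the NTK regime.

The scaling law itself locates the end of that regime. Take zero labels, and let $\mathbf a$ be the output weights. Gradient flow gives $\frac{d}{dt}\|\mathbf a\|^2=-4\mathcal L_t$. Under (1), training would therefore lower $\|\mathbf a\|^2$ by

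$$\sum_i\langle \mathbf v_i,\mathbf r_0\rangle^2/\lambda_i\approx cn .$$

But $\|\mathbf a\|^2$ starts near $m$, and it sets the scale of every hidden layer's kernel. So at *linear width*, $m\asymp n$, the kernel must change by a constant factor. We show that a different linearity survives there: the network is no longer linear in its parameters, but it trains like a network without activations.

**Theorem 1.1** (Informal version of Theorems 3.2, 3.3 and 5.1)**.** *At linear width, a deep nonlinear network trained by gradient descent has asymptotically the same outputs as an explicit deep linear network. Its loss at step $t$ is the infinite-width trace formula plus finitely many terms in powers of $n/m$. If $Lm\ge n$ and the step size is a small constant, the loss converges to zero geometrically.*

**Summary of Contributions.**

- We prove the equivalence with a linear network at every depth and every constant step size, with all layers trained.
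- We derive the evolution of the NTK and of the residual's spectral components, to all orders in $n/m$.
- We prove global convergence with layers narrower than the sample size. The width condition is an alignment trace, and for even activations it is the exact threshold at which the hidden layers' kernel survives.

### 1.1 Related Work

**Optimization in the NTK regime:** Standard guarantees need widths polynomially larger than $n$ (Du et al., 2019; Liu et al., 2022). Nguyen & Mondelli (2020) reach one layer of width $n$, and Bombari et al. (2022) reach widths near $\sqrt n$. Both use specially designed initializations. Finite-width expansions treat widths much larger than the sample size (Dyer & Gur-Ari, 2020; Huang & Yau, 2020).

**Linear width:** Fan & Wang (2020) computed the NTK spectrum of deep networks at initialization, with the same centering of the activation as here. Wang et al. (2023) trained the first layer of a two-layer network, and Ba et al. (2022) analyzed one gradient step on that layer. Splitting an activation into a linear part and noise is the Gaussian equivalence principle for random features (Hu & Lu, 2023; Schröder et al., 2023). For Bayesian networks, Li & Sompolinsky (2021), Pacelli et al. (2023) and Cui et al. (2023) predicted reductions to linear models, and Camilli et al. (2025) proved one for Bayes-optimal inference. To our knowledge, no such reduction was known for gradient descent on deep nonlinear networks.

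**Linear networks:** Bordelon & Pehlevan (2025) studied deep linear networks at linear width by dynamical mean-field theory. Expanding linear dynamics in products of the initial matrices appears in Chizat et al. (2024). The conserved matrix in Section 5 comes from Arora et al. (2018) and Du et al. (2018). Min et al. (2021) used its spectrum to prove convergence.

## 2 PRELIMINARIES

Let $X$ have the inputs $\mathbf x_1,\dots,\mathbf x_n$ as columns. The network has $L$ hidden layers of width $m$:

$$H_0=X,\qquad Z_l=W_lH_{l-1},\qquad H_l=\sigma(Z_l)/\sqrt m,\qquad \mathbf f=H_L^\top\mathbf a .$$

All parameters start as independent $N(0,1)$ variables. They are trained by gradient descent with step size $\eta$ on $\mathcal L=\frac12\|\mathbf r\|^2$, where $\mathbf r=\mathbf f-\mathbf y$.

Write $V_l=W_l/\sqrt m$ and $D_l=\sigma'(Z_l)$. We call the entries of $D_l$ *gates*. With $\circ$ the entrywise product, one step is

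$$\begin{gathered}G_L=D_L\circ(\mathbf a\mathbf r^\top),\qquad G_l=D_l\circ(V_{l+1}^\top G_{l+1}),\\ V_l^+=V_l-\tfrac\eta m G_lH_{l-1}^\top,\qquad \mathbf a^+=\mathbf a-\eta H_L\mathbf r .\end{gathered}\tag{2}$$

A superscript $0$ marks initial values, and $\hat\Sigma_l=H_l^{0\top}H_l^0$. The empirical NTK at step $t$ is $K_t$.

**Assumption 2.1.** The quantities $L,\sigma,\eta,\Lambda$ are fixed and $n\to\infty$.

1. The width satisfies $n/\Lambda\le m\le\Lambda n$.
2. The inputs are deterministic unit vectors with $\|X\|^2\le\Lambda$.
3. The activation is Lipschitz, and is $C^1$ outside a finite set, where $\sigma'$ is given fixed values. For $g\sim N(0,1)$, $\mathbb E\sigma(g)=0$ and $\mathbb E\sigma(g)^2=1$.
4. The labels are $\mathbf y=Y^{1/2}\zeta$, where $Y\succeq0$ is deterministic, $\|Y\|\le\Lambda$, and $\zeta$ is an independent standard Gaussian vector.

This covers SELU, rescaled tanh, and centered, rescaled ReLU. The inputs may be correlated. The choice $Y=K^{\alpha}$ gives labels with any alignment exponent $\alpha\ge0$. Training depends on $X$ only through $X^\top X$, so we take $X=(X^\top X)^{1/2}\in\mathbb R^{n\times n}$.

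For matrices, $\|\cdot\|$ is the operator norm, and scalars are subtracted entrywise. Bounds $O(\cdot)$ have deterministic constants and hold with probability tending to one. Bounds $o(\cdot)$ hold in probability. Constants may depend on the step $t$ unless stated otherwise.

Let $\kappa=\mathbb E\sigma'(g)$ and $\Sigma_0=\Theta_1=X^\top X$. For $z\sim N(0,\Sigma_{l-1})$, define

$$\Sigma_l=\mathbb E\,\sigma(z)\sigma(z)^\top,\qquad \dot\Sigma_l=\mathbb E\,\sigma'(z)\sigma'(z)^\top,\qquad \Theta_{l+1}=\Sigma_l+\dot\Sigma_l\circ\Theta_l .$$

The infinite-width NTK is $K=\Theta_{L+1}$. The nonlinear part $\sigma(z)-\kappa z$ of layer $l$ has covariance $S_l$ and tangent kernel $R_l$, where

$$S_l=\Sigma_l-\kappa^2\Sigma_{l-1},\qquad R_l=(\dot\Sigma_l-\kappa^2)\circ\Theta_l .\tag{3}$$

**Lemma 2.2.** *The matrices $\Sigma_l,S_l,R_l$ are positive semidefinite with bounded norms, and $|(\Sigma_l)_{ij}|\le|\mathbf x_i^\top\mathbf x_j|$. The matrix $\dot\Sigma_l-\kappa^2$ is positive semidefinite, with entries bounded by $C|\mathbf x_i^\top\mathbf x_j|$. Moreover, $\Theta_l\succeq l\,\Sigma_{l-1}$ and $R_l\succeq 2l\,S_l$.*

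*Proof.* Let $\sigma_k$ be the orthonormal Hermite coefficients of $\sigma$. Then $\sigma_0=0$, $\sigma_1=\kappa$, $\sum\sigma_k^2=1$ and $\sum k\sigma_k^2<\infty$. Mehler's formula gives

$$\Sigma_l=\sum_{k\ge1}\sigma_k^2\,\Sigma_{l-1}^{\circ k},\qquad \dot\Sigma_l=\sum_{k\ge1}k\sigma_k^2\,\Sigma_{l-1}^{\circ(k-1)} .$$

Hence $\dot\Sigma_l\circ\Sigma_{l-1}\succeq\Sigma_l$ and $(\dot\Sigma_l-\kappa^2)\circ\Sigma_{l-1}\succeq2S_l$. All claims follow by induction, using the Schur product theorem and Schur's bound $\|M\circ\Pi\|\le\|M\|\max_j\Pi_{jj}$ for $\Pi\succeq0$. □

## 3 TRAINING DYNAMICS AT LINEAR WIDTH

Put $N_l=H_l-\kappa V_lH_{l-1}$. In the network, $N_l$ is a complicated function of the weights in layers $1,\dots,l$. The following model treats it as a free parameter.

**Definition 3.1** (Linear twin)**.** The twin has state $(\bar{\mathbf a},\bar V_l,\bar N_l)$. Its forward and backward passes are

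$$\bar H_0=X,\quad \bar H_l=\kappa\bar V_l\bar H_{l-1}+\bar N_l,\quad \bar{\mathbf f}=\bar H_L^\top\bar{\mathbf a},\qquad \bar{\mathbf b}_L=\bar{\mathbf a},\quad \bar{\mathbf b}_{l-1}=\kappa\bar V_l^\top\bar{\mathbf b}_l .$$

With $\bar{\mathbf r}=\bar{\mathbf f}-\mathbf y$, its update is

$$\bar{\mathbf a}^+=\bar{\mathbf a}-\eta\bar H_L\bar{\mathbf r},\qquad \bar V_l^+=\bar V_l-\tfrac{\eta\kappa}m\bar{\mathbf b}_l(\bar H_{l-1}\bar{\mathbf r})^\top,\qquad \bar N_l^+=\bar N_l-\tfrac\eta m\bar{\mathbf b}_l(R_l\bar{\mathbf r})^\top.\tag{4}$$

It starts from $(\mathbf a^0,V_l^0,N_l^0)$. The *Gaussian twin* instead starts from independent matrices $\bar N_l^0$ with independent $N(0,S_l/m)$ rows.

Write $\bar N_l=\bar N_l^0+U_lR_l^{1/2}/\sqrt m$. Then (4) is ordinary gradient descent on $\bar{\mathcal L}=\frac12\|\bar{\mathbf r}\|^2$ in the parameters $(\bar{\mathbf a},\sqrt m\bar V_l,U_l)$. So the twin is a deep linear network whose layer $l$ receives the fixed features $R_l^{1/2}$ through a trainable skip connection.

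**Theorem 3.2** (Equivalence)**.** *Under Assumption 2.1, at every fixed step $t$ and for every $l$,*

$$\|V_l-\bar V_l\|+\|H_l-\bar H_l\|+\frac{\|\mathbf a-\bar{\mathbf a}\|+\|\mathbf f-\bar{\mathbf f}\|}{\sqrt n}=o(1).\tag{5}$$

*Moreover, with $\beta_l(t)=\|\bar{\mathbf b}_l\|^2/m$,*

$$\Big\|K_t-\hat\Sigma_L-\sum_{l=1}^L\beta_l(t)\big(\kappa^2\hat\Sigma_{l-1}+R_l\big)\Big\|_F=o(\sqrt n).\tag{6}$$

By the Hoffman–Wielandt inequality, (6) determines the eigenvalue distribution of the NTK at each step from $L$ scalars. There is no restriction on $\eta$, so step sizes above the NTK stability threshold are included. The proof of (5) is unchanged if only a subset of the inputs enters the loss, so the twin also predicts test outputs.

**Theorem 3.3** (Training curve)**.** *Under Assumption 2.1, for each fixed $t$ and each deterministic symmetric $B$ of bounded norm,*

$$\frac{\mathbf r_t^\top B\mathbf r_t}{n}=\frac1n\mathrm{tr}\big[B(I-\eta K)^t(\Sigma_L+Y)(I-\eta K)^t\big]+\sum_{k=1}^{k_t}e_{t,k}(B)\Big(\frac nm\Big)^k+o(1).\tag{7}$$

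*The same formula holds for the Gaussian twin. The integer $k_t$ depends only on $t$ and $L$. Each $e_{t,k}(B)$ is a universal polynomial, given by Wick's formula, in $\eta$, $\kappa$ and the traces $\frac1n\mathrm{tr}$ of products of $B,X,Y,S_l,R_l$. In particular,*

$$e_{1,1}(I)=-2\eta\sum_{j=0}^{L-1}(j+1)\kappa^{4j}+O(\eta^2).\tag{8}$$

*Proof.* See Appendix A.4. □

Taking $B=I$ gives the loss, and taking a spectral projector of $K$ gives the residual alignment during training. For $B=I$ and $\mathbf v_i^\top(\Sigma_L+Y)\mathbf v_i=c\lambda_i$, the first term of (7) is $2/n$ times the trace formula (1). By (8), the corrections do not vanish.

## 4 A THEORETICAL EXPLANATION OF THE EQUIVALENCE

Consider the top layer first. Its backpropagated signal splits as

$$G_L=\kappa\,\mathbf a\mathbf r^\top+(D_L-\kappa)\circ(\mathbf a\mathbf r^\top).$$

The second term has Frobenius norm of order $n$, but the centered gates scramble it, so its operator norm is $o(n)$. Its effect on the weights is therefore invisible in operator norm. On the forward pass it meets the same gates again and becomes coherent, which produces the update of $N_L$ in (4).

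The difficulty is that $\mathbf a$ and $\mathbf r$ depend on all the gates. We handle this by showing that they remain combinations of conditionally Gaussian vectors.

**Regular vectors.** Let $\mathcal F$ be generated by $W_1^0,\dots,W_L^0$. Let $\gamma=(\mathbf a^0,\zeta,\zeta')$, where $\zeta'\in\mathbb R^n$ is a spare independent standard Gaussian vector. Below, "finite sum" means that the number of terms does not depend on $n$.

- A vector is *regular* if it is a finite sum $\sum_ic_iA_i\gamma$ plus an error of norm $o(\sqrt n)$.  Here $A_i$ is $\mathcal F$-measurable, $\|A_i\|=O(1)$, and the $c_i=O(1)$ are arbitrary random scalars.
- A *spike* is a finite sum of matrices $uv^\top$ with $u,v$ regular.
- A linear map on matrices is *admissible* if it is $\mathcal F$-measurable and has norm $O(1)$ with respect to Frobenius norms.
- We write $M\approx M'$ if $\|M-M'\|_F=o(n)$, and $M\sim M'$ if $\|M-M'\|=o(n)$.
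- A matrix $M$ is *regular* if $M\approx$ a finite sum of admissible images of spikes.

Let $\sigma[z,z']$ be the entrywise difference quotient, equal to $\sigma'(z)$ where $z=z'$. The next three lemmas are proved in Appendices A.1–A.3.

**Lemma 4.1** (Initialization)**.** *For every $l$:*

*(a) The norms $\|V_l^0\|$ and $\|H_l^0\|$ and the sum $\sum_j\big((\hat\Sigma_l)_{jj}^{1/2}-1\big)^2$ are $O(1)$, and $\max_{ij}|(\hat\Sigma_l-\Sigma_l)_{ij}|=o(1)$.*

*(b) There is a function $\omega$ with $\omega(0+)=0$ such that, for each fixed $\delta>0$, the following holds with probability tending to one. For all $j$ and all $z,z'$ within $\delta\sqrt m$ of column $j$ of $Z_l^0$, the vector $\sigma[z,z']$ is within $\omega(\delta)\sqrt m$ of column $j$ of $D_l^0$.*

**Lemma 4.2** (Gates can be frozen)**.** *Let $M$ be regular. Let $\Delta$ be any random matrix with entries uniformly $O(1)$ and $\Delta\approx0$. Then $\Delta\circ M\approx0$.*

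Let $D^0_{l,j}$ be the diagonal matrix formed from column $j$ of $D_l^0$. For $p>l$, let $\mathcal J_{pl}$ multiply column $j$ of a matrix by $V_p^0D^0_{p-1,j}\cdots V_{l+1}^0D^0_{l,j}$. Let $\mathcal J_{ll}$ be the identity. Put

$$\mathcal P_{pl}(M)=(D_p^0-\kappa)\circ\mathcal J_{pl}(M),\qquad \Pi^{pl}=(\dot\Sigma_p-\kappa^2)\circ\dot\Sigma_{p-1}\circ\cdots\circ\dot\Sigma_l ,$$

with $\Pi^{pp}=\dot\Sigma_p-\kappa^2$. These maps and their adjoints are admissible. The recursion for $\Theta_p$ gives $\sum_{l\le p}\Sigma_{l-1}\circ\Pi^{pl}=R_p$.

**Lemma 4.3** (Scrambling and refocusing)**.** *For regular $u\in\mathbb R^m$, $v\in\mathbb R^n$ and $p,q\ge l$:*

*(a) $\mathcal P_{pl}(uv^\top)\sim0$ and $\mathcal P^*_{pl}(uv^\top)\sim0$.*

*(b) $\mathcal P_{ql}\big(\mathcal P^*_{pl}(uv^\top)\hat\Sigma_{l-1}\big)\sim\mathbf 1_{p=q}\;uv^\top(\Sigma_{l-1}\circ\Pi^{pl})$.*

**Proof of Theorem 3.2.** Induction on (4) shows that $\bar{\mathbf a}$ is regular, and that $m(\bar V_l-V_l^0)$, $m(\bar N_l-N_l^0)$ and $m(\bar H_l-H_l^0)$ are spikes. We prove by induction on $t$ that

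$$\|V_l-\bar V_l\|+\|N_l-\bar N_l\|+\|\mathbf a-\bar{\mathbf a}\|/\sqrt n=o(1),\qquad \|V_l-V_l^0\|_F=O(1).\tag{9}$$

This holds at $t=0$. It implies (5), because $H_l=\kappa V_lH_{l-1}+N_l$ exactly.

Assume (9). Then $V_l$, $H_l$ and their transposes preserve regular vectors. So $\mathbf r$ and the vectors $\mathbf b_L=\mathbf a$, $\mathbf b_{l-1}=\kappa V_l^\top\mathbf b_l$ are regular.

Since $\sigma$ is Lipschitz, $\|H_l-H_l^0\|_F=O(1)$ and $\|Z_l-Z_l^0\|_F=O(\sqrt n)$. Only $O(\delta^{-2})$ columns of $Z_l$ can have moved by more than $\delta\sqrt m$. Lemma 4.1(b) therefore gives $D_l\approx D_l^0$.

*Backward pass.* Put $E_l=\sum_{p\ge l}\mathcal P^*_{pl}(\mathbf b_p\mathbf r^\top)$. By Lemma 4.3(a), $E_l\sim0$. We claim that

$$G_l\approx\kappa\,\mathbf b_l\mathbf r^\top+E_l .\tag{10}$$

For $l=L$ this is Lemma 4.2. Suppose it holds for $l+1$. Since

$$\|(V_{l+1}-V_{l+1}^0)^\top E_{l+1}\|_F\le\|V_{l+1}-V^0_{l+1}\|_F\,\|E_{l+1}\|=o(n),$$

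we get $V_{l+1}^\top G_{l+1}\approx\mathbf b_l\mathbf r^\top+V_{l+1}^{0\top}E_{l+1}$. This matrix is regular, so we may multiply it by $D_l^0$ in place of $D_l$. That gives (10). Consequently,

$$\big\|V_l^+-V_l+\tfrac{\eta\kappa}m\mathbf b_l(H_{l-1}\mathbf r)^\top\big\|=o(1),\qquad\|V_l^+-V_l\|_F=O(1).\tag{11}$$

*Forward pass.* Let $\hat D_l=\sigma[Z_l,Z_l^+]$. As above, $\hat D_l\approx D_l^0$. Define $F_l$ by $Z_l^+-Z_l=-\eta F_l/\sqrt m$, and put $M_l=\hat D_l\circ F_l$, with $M_0=0$. Then, exactly,

$$F_l=G_lH_{l-1}^\top H_{l-1}+V_l^+M_{l-1},\qquad N_l^+-N_l=-\tfrac\eta m(\hat D_l-\kappa)\circ F_l .\tag{12}$$

From (10) and $\|H_{l-1}^\top H_{l-1}-\hat\Sigma_{l-1}\|_F=O(1)$,

$$G_lH_{l-1}^\top H_{l-1}\approx\kappa\,\mathbf b_l(H_{l-1}^\top H_{l-1}\mathbf r)^\top+E_l\hat\Sigma_{l-1}.\tag{13}$$

We claim, by induction on $q$, that there are spikes $\Phi_l$ with

$$F_q\approx\sum_{l\le q}\mathcal J_{ql}\big(E_l\hat\Sigma_{l-1}+\Phi_l\big),\qquad\text{and}\qquad F_q\sim\text{a spike}.\tag{14}$$

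For $q=1$ this is (13). Given (14), $F_q$ is regular, so Lemmas 4.2 and 4.3 yield

$$(\hat D_q-\kappa)\circ F_q\approx\sum_{l\le q}\mathcal P_{ql}\big(E_l\hat\Sigma_{l-1}+\Phi_l\big)\sim\mathbf b_q(R_q\mathbf r)^\top .\tag{15}$$

Thus $M_q\sim$ a spike, and $M_q^\top v/m$ is regular for every regular $v$.

By (9) and (11), $m(V_{q+1}^+-V_{q+1}^0)\sim$ a spike. Since $\|M_q\|_F=O(n)$, it follows that $(V_{q+1}^+-V_{q+1}^0)M_q\approx$ a spike. Also $V_{q+1}^0M_q\approx V_{q+1}^0(D_q^0\circ F_q)$, and this operation turns $\mathcal J_{ql}$ into $\mathcal J_{q+1,l}$. With (12) and (13), these facts give the first part of (14) for $q+1$. The second part follows from $E_{q+1}\sim0$ and $V^+_{q+1}M_q\sim$ a spike.

By (11), (12) and (15), the state $(\mathbf a/\sqrt m,V_l,N_l)$ obeys (4) up to $o(1)$ in operator norm. That update is Lipschitz on bounded sets, so (9) holds at step $t+1$.

*The kernel.* Repeat both passes with $\zeta'$, $V_l$, $D_l$ in place of $\mathbf r$, $V_l^+$, $\hat D_l$, defining $F_l$ by the recursion in (12). The chain rule gives $K_t\zeta'=H_L^\top H_L\zeta'+M_L^\top\mathbf a/m$. Equations (12), (13) and (15) give

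$$M_l\sim\mathbf b_l\zeta'^\top(\kappa^2H_{l-1}^\top H_{l-1}+R_l)+\kappa V_lM_{l-1}.$$

Multiply on the left by $\mathbf b_l^\top/m$ and telescope. This shows that the matrix in (6) maps $\zeta'$ to a vector of norm $o(\sqrt n)$. That matrix is independent of $\zeta'$, so the Paley–Zygmund inequality gives (6). □

## 5 AN IMPROVED CONVERGENCE THEOREM AT LINEAR WIDTH

### 5.1 Limitation of Existing Optimization Theory

NTK convergence proofs keep the kernel close to its initial value. Here the first step already changes $\|\mathbf a\|^2$ by

$$-2\eta\,\mathbf r^\top\mathbf f+\eta^2\|H_L\mathbf r\|^2=-2\eta n+O(\eta^2n)+o(n).$$

So $\beta_L$ moves at a rate of order one. If it reaches zero, the hidden layers stop learning, and a convergence proof must rule this out.

### 5.2 The linear twin improves the optimization theory

In this section, assume also that $L\ge2$, that $\sigma$ is nonlinear, and that $|\mathbf x_i^\top\mathbf x_j|\le1-1/\Lambda$ for $i\ne j$. Then $R_L$ is invertible (Appendix A.5). Define

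$$n_*=\mathrm{tr}\big[S_L(S_L+R_L)^{-1}\big],\qquad \rho=\begin{cases}\frac12-n_*/m,&\kappa\ne0,\\ 1-n_*/m,&\kappa=0.\end{cases}$$

A conservation law of the twin prevents $\beta_L$ from falling below $\rho-O(\eta)$. This leads to the following theorem.

**Theorem 5.1.** *Suppose $\rho\ge1/\Lambda$. There are $\eta_0,c_0,C>0$, depending only on $L,\sigma,\Lambda$, such that for each fixed $\eta\le\eta_0$, with probability tending to one,*

$$\mathcal L_t\le Cn(1-c_0\eta)^t\qquad\text{for all }t\ge0 .$$

*Moreover, the equivalence is uniform in time: $\sup_{t\ge0}\|\mathbf f_t-\bar{\mathbf f}_t\|=o(\sqrt n)$.*

*Proof.* See Appendix A.5. □

**Corollary 5.2** (One neuron per sample)**.** *The conclusions of Theorem 5.1 hold whenever $Lm\ge n$.*

*Proof.* Lemma 2.2 gives $n_*\le n/(2L+1)$, so $\rho\ge1/(4L+2)$. Enlarge $\Lambda$ if necessary. □

When $\kappa=0$, as for even activations, we have $S_L=\Sigma_L$ and $S_L+R_L=K$. Then $n_*=\sum_i\mathbf v_i^\top\Sigma_L\mathbf v_i/\lambda_i$. For zero labels this is the number $cn$ from the introduction, and it is an exact threshold.

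**Theorem 5.3.** *Let $\kappa=0$ and $\mathbf y=0$. There are $\eta_0,C>0$, depending only on $L,\sigma,\Lambda$, such that for fixed $\eta\le\eta_0$ and $t\ge1$,*

$$\Big|\frac{\|\mathbf a_t\|^2}m-\max\Big(1-\frac{n_*}m,\,0\Big)\Big|\le C\big(\eta+(\eta t)^{-1/2}\big)+o(1).$$

*Proof.* See Appendix A.6. □

By (6), training multiplies the kernel of the hidden layers by this factor. For small steps and long times, that kernel survives if $m/n_*$ stays above one, and vanishes if $m\le n_*$.

## 6 CONCLUSION AND DISCUSSION

At linear width, deep nonlinear networks train as deep linear networks with skip connections. This identifies the training curve beyond the trace formula and reduces the motion of the NTK bulk to $L$ scalars. It also lets conservation laws of linear networks prove convergence of nonlinear ones.

**Limitation.** The activation must be centered, so uncentered ReLU is not covered. The bound on $\|X\|$ forces the input dimension to be at least proportional to $n$, and excludes large spectral outliers. The labels are Gaussian with arbitrary bounded covariance; fixed labels would need a delocalization condition. The approximation errors are $o(1)$ per sample, without a rate. For $\kappa\ne0$ we do not claim that the width condition is sharp.

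## A OMITTED PROOFS

### A.1 Proof of Lemma 4.1

(a) The bound on $V_l^0$ is standard. For the other claims, use induction on $l$. Condition on $H_{l-1}^0$, and let $s_j$ be its column norms.

The rows of $\sqrt mH_l^0$ are independent $O(1)$-Lipschitz images of Gaussian vectors, so they are sub-Gaussian after centering. Their mean has norm $O(1)$, since $|\mathbb E\sigma(s_jg)|\le C|s_j-1|$. The usual net argument gives $\|H_l^0\|=O(1)$, with bounded conditional moments. Bernstein's inequality and continuity of Gaussian expectations in the covariance give the entrywise claim.

Finally, $\mathbb E((\hat\Sigma_l)_{jj}-1)^2\le C(s_j-1)^2+C/m$, so the stated sum has bounded conditional mean. Its square root is $O(m^{-1/2})$-Lipschitz in $W_l^0$, and Gaussian concentration applies.

(b) Given $\varepsilon>0$, choose a compact set of Gaussian measure above $1-\varepsilon/2$ that avoids the exceptional points of $\sigma$. On a neighborhood of this set, $\sigma'$ is uniformly continuous. By Hoeffding's inequality, every column of $Z_l^0$ has at most $\varepsilon m$ entries outside the set. A displacement of norm $\delta\sqrt m$ moves at most $\delta m$ entries by more than $\sqrt\delta$. Difference quotients are bounded, so the claim follows. □

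### A.2 Proof of Lemma 4.2

It suffices to treat $M=\mathcal T(A\gamma\gamma^\top B^\top)$ with $\mathcal T$ admissible. Its conditional mean $\mathcal T(AB^\top)$ has Frobenius norm $O(\sqrt n)$ and can be dropped.

Given $\mathcal F$, each entry of the centered matrix $M'$ is a centered Gaussian quadratic form. Its coefficient matrix has Frobenius norm $O(1)$, so its fourth moment is $O(1)$. Thus $\mathbb E[\sum M_{kj}'^4\mid\mathcal F]=O(n^2)$, while $\sum\Delta_{kj}^4=o(n^2)$. Cauchy–Schwarz gives $\|\Delta\circ M'\|_F^2=o(n^2)$. □

### A.3 Proof of Lemma 4.3

All weights and gates in this proof are initial ones, so we drop the superscript.

**Reduction to independent vectors.** Let $g,g'$ be independent standard Gaussian vectors. For every seminorm $\nu$ on matrices and all fixed $A,B$,

$$\mathbb E\,\nu\big(A(\gamma\gamma^\top-I)B^\top\big)\le2\|A\|\|B\|\;\mathbb E\,\nu(gg'^\top).\tag{16}$$

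To prove this standard decoupling bound, take an independent copy $\gamma'$ and put $\gamma_\pm=(\gamma\pm\gamma')/\sqrt2$. These are independent, and $\gamma\gamma^\top-\gamma'\gamma'^\top=\gamma_+\gamma_-^\top+\gamma_-\gamma_+^\top$. Apply Jensen's inequality in $\gamma'$. Then apply it again, using that $\|A\|g$ is distributed as $A\gamma_+$ plus an independent centered vector, and likewise for $B$.

Conditional means are negligible, as in A.2. So, for an admissible $\mathcal T$, it suffices to show $\mathbb E[\|\mathcal T(gg'^\top)\|\mid\mathcal F]=o(n)$. For a matrix $M$ with columns $M_i$, we use

$$\|M\|^4\le\sum_{i,i'}(M_i^\top M_{i'})^2 .$$

We also use $\mathbb E(g^\top Qg)^2\le(\mathrm{tr}\,Q)^2+2\|Q\|_F^2$.

**Traces.** Write $\langle B\rangle=\frac1m\mathrm{tr}B$ and $\langle B,B'\rangle=\langle B^\top B'\rangle$. Let $V=V_k$ with $k\ge2$. For bounded matrices $\Delta,\Delta',B,B'$ independent of $V$, Wick's formula gives

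$$\begin{aligned}\langle\Delta VBV^\top\rangle&=\langle\Delta\rangle\langle B\rangle+o(1),\\ \langle\Delta VBV^\top\Delta'VB'V^\top\rangle&=\langle\Delta\rangle\langle\Delta'\rangle\langle BB'\rangle+\langle\Delta\Delta'\rangle\langle B\rangle\langle B'\rangle+o(1).\end{aligned}\tag{17}$$

By Gaussian concentration on $\{\|V\|\le3\}$, an error of any fixed size has exponentially small probability.

The formulas remain true when $B,B'$ depend on lower layers and $\Delta,\Delta'$ depend on the layer-$k$ gates of four samples. Indeed, resampling $V$ on the span of those four feature vectors restores independence. It changes $V$ by rank at most four, and so changes the traces by $O(1/m)$.

By Hoeffding's inequality and Lemma 4.1, the normalized trace of a product of such gate matrices is within $o(1)$ of the corresponding expectation under $N(0,\Sigma_{k-1})$. This expectation is uniformly continuous in the covariance, because $\sigma'$ is bounded and continuous almost everywhere. A union bound makes all these estimates uniform over the samples.

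Put $\tilde D_{p,j}=D_{p,j}-\kappa I$. Let $P^p_j$ be the matrix by which $\mathcal P_{pl}$ multiplies column $j$. Iterating (17) gives

$$\mathsf G^p_{ij}:=\langle P_i^p,P_j^p\rangle=\Pi^{pl}_{ij}+o(1).$$

Lemma 2.2 gives $\|\Pi^{pl}\|_F=O(\sqrt n)$, so $\|\mathsf G^p\|_F=o(n)$.

**Part (a).** The columns are $g_j'P_j^pg$, or $g_j'P_j^{p\top}g$ for the adjoint. In both cases

$$\mathbb E[\|M\|^4\mid\mathcal F]\le3m^2\|\mathsf G^p\|_F^2+O(n^3)=o(n^4).$$

**Part (b).** Put $A=\hat\Sigma_{l-1}$, $\Pi=\mathbf 1_{p=q}\Pi^{pl}$ and $T_{ij}=P_i^qP_j^{p\top}-\Pi_{ij}I$. The matrix $(A-\Sigma_{l-1})\circ\Pi$ is $\mathcal F$-measurable, has bounded norm, and has Frobenius norm $o(\sqrt n)$. It therefore maps regular vectors to vectors of norm $o(\sqrt n)$, and we may replace $\Sigma_{l-1}$ by $A$ in the claim. The matrix to be bounded then has columns

$$M_i=\Psi_ig,\qquad \Psi_i=\sum_jA_{ij}g_j'T_{ij}.$$

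Wick's formula gives $\mathbb E[\|\Psi_i^\top\Psi_{i'}\|_F^2\mid\mathcal F]=O(m)$. Averaging over $g$ and then over $g'$,

$$\mathbb E[\|M\|^4\mid\mathcal F]\le m^2\|\Gamma\|_F^2+2m^2\!\!\sum_{i,j,i',j'}\!A_{ij}^2A_{i'j'}^2\langle T_{ij},T_{i'j'}\rangle^2+O(n^3),\tag{18}$$

where $\Gamma_{ii'}=\sum_jA_{ij}A_{i'j}\langle T_{ij},T_{i'j}\rangle$.

The matrix $\Gamma$ is positive semidefinite with trace $O(n)$. For a unit vector $w$,

$$w^\top\Gamma w=\frac1m\sum_j\Big\|\sum_iw_iA_{ij}T_{ij}\Big\|_F^2\le C\|\mathsf G^q\|\sum_{i,j}w_i^2A_{ij}^2+2\|A\circ\Pi\|^2=o(n).$$

Hence $\|\Gamma\|_F^2\le\|\Gamma\|\,\mathrm{tr}\,\Gamma=o(n^2)$.

For the second term of (18), let $\chi$ be the largest absolute inner product between an input indexed by $\{i,j\}$ and one indexed by $\{i',j'\}$. We claim that, uniformly,

$$|\langle T_{ij},T_{i'j'}\rangle|\le\omega'(\chi)+o(1),\qquad\text{with }\omega'(0+)=0.\tag{19}$$

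- If $q>p$, the first formula of (17) at layer $q$ produces the factor $\langle\tilde D_{q,i}\tilde D_{q,i'}\rangle=O(\chi)+o(1)$. If $q<p$, transpose.
- If $p=q>l$, write $P_i^pP_j^{p\top}=\tilde D_iV_pB_{ij}V_p^\top\tilde D_j$, where $\tilde D_i=\tilde D_{p,i}$. Then $\Pi_{ij}=\langle\tilde D_i\tilde D_j\rangle\langle B_{ij}\rangle+o(1)$. By (17), up to $O(\chi)+o(1)$, the inner product in (19) equals
$$\big(\langle\tilde D_i\tilde D_j\tilde D_{i'}\tilde D_{j'}\rangle-\langle\tilde D_i\tilde D_j\rangle\langle\tilde D_{i'}\tilde D_{j'}\rangle\big)\langle B_{ij}\rangle\langle B_{i'j'}\rangle .$$
By Lemma 2.2, the two Gaussian pairs become independent as $\chi\to0$. This gives (19).
- If $p=q=l$, the same expression holds with the last two factors omitted.

For each $\delta>0$, every input has absolute inner product above $\delta$ with at most $\Lambda/\delta^2$ inputs. The rows and columns of $(A_{ij}^2)$ have bounded sums. So quadruples with $\chi>\delta$ carry weight $O(n/\delta^2)$ in (18), out of a total of $O(n^2)$. By (19), the sum in (18) is $o(n^2)$. Thus (18) is $o(n^4)$. □

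### A.4 Proof of Theorem 3.3

Regard the neuron spaces of different layers as distinct. A *word* is a fixed product of the twin's initial matrices $V_l^0,\bar N_l^0$, their transposes, and bounded deterministic $n\times n$ matrices, in which adjacent spaces match.

**Lemma A.1.** *(a) If a word $w$ maps a space to itself, then $\frac1m\mathrm{tr}\,w$ is within $o(1)$ of a polynomial in the numbers $\frac1m\mathrm{tr}\,Q$. Here $Q$ ranges over products of the deterministic matrices and the $S_l$. The polynomial is the same for both twins.*

*(b) If that space is the top neuron space, then $\frac1m\sum_k|w_{kk}-\langle w\rangle|=o(1)$.*

*Proof.* Let $l$ be the highest layer occurring in $w$, and condition on the lower layers. Let $\xi_k/\sqrt m$ be the rows of $[V_l^0,\bar N_l^0]$, and put $\hat\Omega=\frac1m\sum_k\xi_k\xi_k^\top$. Layer-$l$ factors occur in cyclically adjacent pairs. So $\mathrm{tr}\,w=\mathrm{tr}\prod_i(\hat\Omega B_i)$, where the $B_i$ are lower words padded with zero blocks.

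The $\xi_k$ are independent $O(1)$-Lipschitz images of Gaussian vectors, with means of bounded norm. The Gaussian $L^s$ Poincaré inequality gives

$$\|\xi_k^\top B\xi_k-\mathbb E\,\xi_k^\top B\xi_k\|_{L^s}\le C_s\sqrt n\,\|B\| .$$

We next check that $\mathbb E\xi_k\xi_k^\top$ is within $o(n)$ of $\Omega=\mathrm{diag}(I,S_l)$ in trace norm. For the Gaussian twin they are equal. For the other twin, normalizing the columns of $H^0_{l-1}$ changes $\xi_k$ by $O(1)$ in mean square, which costs $O(\sqrt n)$ in trace norm. After normalization, the off-diagonal blocks vanish, since $\mathbb E[g(\sigma(g)-\kappa g)]=0$.

The lower block is then $\phi(\check\Sigma)$, taken entrywise. Here $\check\Sigma$ is the correlation matrix of $\hat\Sigma_{l-1}$ and $\phi(x)=\sum_{k\ge2}\sigma_k^2x^k$. Since $|\phi'(x)|\le C|x|$,

$$\|\phi(\check\Sigma)-S_l\|_F\le C\max_{ij}|(\check\Sigma-\Sigma_{l-1})_{ij}|\,\big(\|\check\Sigma\|_F+\|\Sigma_{l-1}\|_F\big)=o(\sqrt n).$$

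This proves the trace-norm bound. Therefore, for $B$ independent of $\xi_k$,

$$\xi_k^\top B\xi_k/m=\mathrm{tr}(\Omega B)/m+o(1)\|B\|\quad\text{in every conditional }L^s.\tag{20}$$

Expand $\frac1m\mathrm{tr}\prod_i(\hat\Omega B_i)$ in the summand $\xi_k\xi_k^\top/m$. Each term containing it is $1/m$ times a product of forms (20), whose matrices have norms with bounded moments. Replacing $\xi_k$ by an $N(0,\Omega)$ vector thus changes the expectation by $o(1/m)$. Replace all $m$ rows in turn. The same expansion and the Efron–Stein inequality bound the variance by $O(1/m)$.

For Gaussian rows, Wick's formula gives, up to $O(1/m)$, a polynomial in normalized traces of products of $\Omega$ and the $B_i$. These are lower words, so induction on $l$ proves (a).

For (b), the same expansion writes $w_{kk}$ as a polynomial in forms (20). Restoring row $k$ changes each resulting normalized trace by $O(1/m)$. So $w_{kk}$ is within $o(1)$, in conditional mean, of a quantity that does not depend on $k$. □

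By induction on (4), $\bar{\mathbf a}$ and $\bar{\mathbf r}$ are finite sums of words applied to $\mathbf a^0$ or $\zeta$. The coefficients are polynomials in $\eta$, $\kappa$ and inner products of such vectors divided by $m$. Each normalized inner product is within $o(1)$ of its conditional mean, which is zero or $\frac1m\mathrm{tr}$ of a word. Put $\alpha=n/m$. Lemma A.1 gives, for both twins,

$$\bar{\mathbf r}_t^\top B\bar{\mathbf r}_t/m=\sum_{k\ge0}p_k\alpha^k+o(1).$$

The sum is finite, and the $p_k$ are bounded polynomials of the stated form that do not depend on $m$. Theorem 3.2 transfers this to the network.

To identify $p_0$ and $p_1$, take the Gaussian twin with a small fixed $\alpha$. Initially $\|\bar H_l^\top\bar H_l-\Sigma_l\|=O(\sqrt\alpha)$ and $\beta_l=\kappa^{2(L-l)}+o(1)$. Each step changes $(\bar{\mathbf a}/\sqrt m,\bar V_l,\bar N_l)$ by $O(\sqrt\alpha)$. These constants do not depend on $\alpha$. Since

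$$K=\Sigma_L+\sum_{l=1}^L\kappa^{2(L-l)}(\kappa^2\Sigma_{l-1}+R_l),$$

we get $\|\bar{\mathbf r}_t-(I-\eta K)^t\bar{\mathbf r}_0\|=O(\sqrt{\alpha n})$. Let $n\to\infty$ and then $\alpha\to0$. This shows that $p_0=0$ and that $p_1$ is the first term of (7), up to $o(1)$.

For (8), let $A_l=\bar H_l^{0\top}\bar H_l^0$ in the Gaussian twin. Up to $o(n)$, the coefficient of $-2\eta$ in $\|\bar{\mathbf r}_1\|^2$ is

$$\mathbb E\,\mathrm{tr}\Big[\Big(\sum_{l=0}^L\kappa^{2(L-l)}A_l+\sum_{l=1}^L\kappa^{2(L-l)}R_l\Big)(A_L+Y)\Big]=\mathrm{tr}[K(\Sigma_L+Y)]+\sum_{l=1}^L\kappa^{4(L-l)}\nu_l ,$$

where $\nu_l=\mathbb E\|A_l-\Sigma_l\|_F^2$. Here we used that, given the lower layers, $A_l$ is Wishart with mean $\kappa^2A_{l-1}+S_l$. The same fact gives $\nu_l=\kappa^4\nu_{l-1}+n^2/m+o(n)$, with $\nu_0=0$. Summing yields (8). □

### A.5 Proof of Theorem 5.1

A nonlinear Lipschitz function is not a polynomial, so infinitely many $\sigma_k$ are nonzero. Let $\check\Sigma$ be the correlation matrix of $\hat\Sigma_{L-1}$. Both $\Sigma_{L-1}$ and $\check\Sigma$ have bounded row norms, and off-diagonal entries bounded away from $\pm1$. By Gershgorin's theorem, we can fix $k_0\ge2$ with $\sigma_{k_0}\ne0$ such that their $k_0$-th entrywise powers are $\succeq I/2$. Put $\mu=k_0\sigma_{k_0}^2/2$. Then $R_L\succeq\mu I$.

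**Step 1: a conserved matrix.** Define

$$\mathcal C_t=\mathbf 1_{\kappa\ne0}\bar V_L\bar V_L^\top+\bar N_LR_L^{-1}\bar N_L^\top-\bar{\mathbf a}\bar{\mathbf a}^\top/m .$$

Let $\nabla_t$ be the twin's gradient. Under (4), the terms of first order in $\eta$ cancel, because $\bar H_L=\kappa\bar V_L\bar H_{L-1}+\bar N_L$. Also $\mathcal C_t\succeq-\beta_L(t)I$. Hence

$$\|\mathcal C_{t+1}-\mathcal C_t\|\le\eta^2\|\nabla_t\|^2/m,\qquad \beta_L(t)\ge-\lambda_{\min}(\mathcal C_t).\tag{21}$$

We claim that

$$\max\big(-\lambda_{\min}(\mathcal C_0),0\big)=\max(\rho,0)+o(1).\tag{22}$$

Write $\mathcal C_0=Q-\mathbf a^0\mathbf a^{0\top}/m$ and fix $z>0$. Then $\mathcal C_0+zI\succeq0$ exactly when $\mathbf a^{0\top}(Q+zI)^{-1}\mathbf a^0/m\le1$. This quadratic form equals $s+o(1)$, where $s=\frac1m\mathrm{tr}(Q+zI)^{-1}$.

By Lemma A.1 and polynomial approximation, we may compute $s$ in the Gaussian twin. There $Q=GMG^\top$, where $G$ has independent $N(0,1/m)$ entries and

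$$M=\mathrm{diag}\big(\mathbf 1_{\kappa\ne0}I_m,\;S_L^{1/2}R_L^{-1}S_L^{1/2}\big).$$

For bounded deterministic $M\succeq0$ of size $O(m)$, the Marchenko–Pastur theorem (Silverstein & Bai, 1995) states that

$$zs+\tfrac1m\mathrm{tr}\big[sM(I+sM)^{-1}\big]=1+o(1).$$

The left side increases in $s$, has bounded derivative, and equals $1+z-\rho$ at $s=1$. So whenever $\rho-z$ is bounded away from zero, $s-1$ has the same sign and is bounded away from zero. This proves (22).

**Step 2: the twin converges.** We have $\bar{\mathcal L}_0=O(n)$. On any ball of radius $O(\sqrt n)$ about the twin's initial parameters, the Hessian of $\bar{\mathcal L}$ is bounded and the gradient is $O(\sqrt n)$. Take the radius to be at least $8\sqrt{\bar{\mathcal L}_0/(\rho\mu)}+\sqrt n$.

For small $\eta$, a step from the inner half of this ball satisfies $\bar{\mathcal L}_{t+1}\le\bar{\mathcal L}_t-\frac\eta2\|\nabla_t\|^2$. If also $\beta_L(t)\ge\rho/2$, then

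$$\|\nabla_t\|^2\ge\beta_L(t)\,\bar{\mathbf r}^\top R_L\bar{\mathbf r}\ge\rho\mu\bar{\mathcal L}_t .$$

These two inequalities imply

$$\bar{\mathcal L}_{t+1}\le\Big(1-\frac{\eta\rho\mu}2\Big)\bar{\mathcal L}_t,\qquad \eta\|\nabla_t\|\le\frac4{\sqrt{\rho\mu}}\Big(\sqrt{\bar{\mathcal L}_t}-\sqrt{\bar{\mathcal L}_{t+1}}\Big).\tag{23}$$

Summing, the next iterate remains in the inner half of the ball. By (21), $\|\mathcal C_{t+1}-\mathcal C_0\|\le2\eta\bar{\mathcal L}_0/m$. For small $\eta$, (21) and (22) then give $\beta_L(t+1)\ge\rho/2$. So (23) holds for all $t$, and the twin's normalized state is bounded uniformly in $t$.

**Step 3: the smallest eigenvalue of the network's kernel.** Fix $t$. Let $J^\circ$ be the Jacobian computed from the weights and features at step $t$, but with the initial gates. Put $\beta=\|\mathbf a\|^2/m$. We show that

$$\lambda_{\min}(J^\circ J^{\circ\top})\ge\mu\beta-o(1).\tag{24}$$

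First, for $\mathcal F$-measurable symmetric matrices $B_k$ of bounded norm and size at most $n^2$,

$$\Big\|\frac1m\sum_k(a_k^2-\beta)B_k\Big\|=o(1).\tag{25}$$

To see this, replace $\mathbf a$ by $\bar{\mathbf a}$ and expand it in words applied to $\mathbf a^0$ and $\zeta$. Take two such vectors $u,v$. The matrix Khintchine inequality gives $\mathbb E\|\sum_kg_kg_k'B_k\|=O(\sqrt{m\log n})$. By (16), we may therefore replace $u_kv_k$ by its conditional mean. By Lemma A.1(b), that mean may be replaced by a scalar independent of $k$. Taking $B_k=1$ identifies the total scalar as $\beta+o(1)$, which proves (25).

The block of $J^\circ$ belonging to $W_L$ has Gram matrix $A'\circ\Gamma$. Here $A'=H_{L-1}^\top H_{L-1}$ and $\Gamma=\frac1m\sum_ka_k^2d_kd_k^\top$, where $d_k$ is row $k$ of $D_L^0$. Let $A=\hat\Sigma_{L-1}$ and $\dot A=\mathbb E[d_kd_k^\top\mid H_{L-1}^0]$.

Apply (25) with $B_k=A\circ d_kd_k^\top$, and again with the diagonal matrix listing the entries of $d_kd_k^\top$. The matrix Hoeffding inequality then gives

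$$\|A\circ\Gamma-\beta A\circ\dot A\|=o(1),\qquad\max_{ij}|(\Gamma-\beta\dot\Sigma_L)_{ij}|=o(1).$$

In particular, $\Gamma-\beta\kappa^2$ has bounded entries and is $\approx0$. Since $m(A'-A)\sim$ a spike, Lemma 4.2 and Schur's bound give $\|(A'-A)\circ(\Gamma-\beta\kappa^2)\|=o(1)$. Therefore, in operator norm,

$$A'\circ\Gamma=\beta\kappa^2A'+\beta(A\circ\dot A-\kappa^2A)+o(1).$$

Mehler's formula gives $\dot A=\sum_{k\ge0}\Delta_k\check\Sigma^{\circ k}\Delta_k$. Each $\Delta_k$ is diagonal, and for fixed $k$ its entries are $\sqrt{k+1}\,\sigma_{k+1}+o(1)$ uniformly. Keeping only the terms $k=0$ and $k=k_0-1$ shows that $A\circ\dot A-\kappa^2A\succeq(\mu-o(1))I$. This proves (24).

**Step 4: stability of the Jacobian.** Fix $t$ and $\varepsilon\in(0,1)$. Call $J$ a *nearby Jacobian* if it is computed by backpropagation from:

- values of $(\mathbf a/\sqrt m,V_l,H_l)$ within $\varepsilon$ of those at step $t$, and
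- gates $\sigma[z,z']$ as in Lemma 4.1(b), with parameter $\delta$.

We claim that, for $\delta=\delta(t,\varepsilon)$ small enough, all nearby Jacobians satisfy $\|J-J^\circ\|\le C\varepsilon$, with $C$ independent of $t$.

Row $j$ of the $W_l$ block is $m^{-1/2}$ times the tensor product of $D_{l,j}V_{l+1}^\top\cdots V_L^\top D_{L,j}\mathbf a$ with column $j$ of $H_{l-1}$. By Schur's bound, a matrix with rows $q_j\otimes h_j$ has norm at most $\max_j\|q_j\|\cdot\|[h_1,\dots,h_n]\|$. So changing the weights and features costs $C\varepsilon$, by the uniform bounds of Step 2.

Telescoping the change of gates leaves bounded multiples of $(D_{l,j}-D_{l,j}^0)q_{l,j}$, where $q_{l,j}=V_{l+1}^\top D^0_{l+1,j}\cdots V_L^\top D^0_{L,j}\mathbf a$. Uniformly in $j$, this vector is within $o(\sqrt n)$ of a finite bounded combination of vectors $A_j\gamma$, with $A_j$ bounded and $\mathcal F$-measurable. Gaussian concentration gives $\max_j\|A_j\gamma\|_4=O(n^{1/4})$. By Hölder's inequality, each term has norm at most $C_t\,\omega(\delta)^{1/2}\sqrt m+o(\sqrt m)$. The claim follows.

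**Step 5: the network converges.** Put $\mu_0=\mu/(4\Lambda)$. By Steps 2 and 3, $J^\circ J^{\circ\top}\succeq\mu_0I$ and $\|J^\circ\|\le C$ at each fixed step, with $C$ independent of the step. Make the following choices in order.

1. Choose $\varepsilon$ so that nearby Jacobians $J,J'$ satisfy $\|J'J^\top-J^\circ J^{\circ\top}\|\le\mu_0/2$.
2. Using (23), choose $t_0$ so that $(\bar{\mathbf a}/\sqrt m,\bar V_l,\bar H_l)$ moves by at most $\varepsilon/3$ after step $t_0$.
3. Take $J^\circ$ at step $t_0$, and $\delta=\delta(t_0,\varepsilon)$.
4. For a small $\delta'>0$, choose $T\ge t_0$ with $\|\bar{\mathbf r}_T\|\le\delta'\sqrt n$.

By Theorem 3.2, the network at step $T$ is within $\varepsilon/2$ of its state at step $t_0$, and $\|\mathbf r_T\|\le2\delta'\sqrt n$. Also $\sqrt m(Z_l-Z_l^0)\sim$ a spike, and regular vectors have entries uniformly $o(\sqrt n)$. So every column of $Z_l-Z_l^0$ has norm $o(\sqrt m)$ at step $T$.

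By (12), each step has the exact form $\mathbf r_{t+1}=(I-\eta J'J^\top)\mathbf r_t$. Here $J$ is the current Jacobian, and $J'$ uses the new weights, the old features and the gates $\hat D_l$. While both are nearby Jacobians and $\eta$ is small,

$$\|\mathbf r_{t+1}\|\le(1-\eta\mu_0/2)\|\mathbf r_t\| .$$

The total parameter movement after step $T$, including the next step, is then at most $C\delta'\sqrt n/\mu_0$. This changes $\mathbf a/\sqrt m$, $V_l$, $H_l$ and $Z_l/\sqrt m$ by at most $C'\delta'$ in Frobenius norm. For small $\delta'$, both Jacobians therefore remain nearby, and the contraction continues for all $t\ge T$.

For $t\le T$, use Theorem 3.2 and (23). Together these give the stated rate. For $t\ge T$, both residuals have norm at most $2\delta'\sqrt n$. Since $\delta'$ is arbitrary, the equivalence is uniform in time. □

### A.6 Proof of Theorem 5.3

Now $\bar{\mathbf r}=\bar{\mathbf f}=\bar N_L^\top\bar{\mathbf a}$, and (21) and (22) hold for either sign of $\rho$. We show by induction that

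$$\|\bar{\mathbf a}_t\|\le\|\mathbf a^0\|,\qquad\|\mathcal C_t-\mathcal C_0\|\le2\eta\bar{\mathcal L}_0/m .$$

These two bounds keep $\|\bar N_L\|$ bounded. For small $\eta$, the descent inequality of Step 2 therefore holds, and with (21) it preserves the second bound. The first is preserved because

$$\|\bar{\mathbf a}_{t+1}\|^2=\|\bar{\mathbf a}_t\|^2-2\eta\|\bar{\mathbf f}_t\|^2+\eta^2\|\bar N_L\bar{\mathbf f}_t\|^2\le\|\bar{\mathbf a}_t\|^2-\eta\|\bar{\mathbf f}_t\|^2 .$$

The loss is nonincreasing, so summing this gives $\|\bar{\mathbf f}_t\|^2\le\|\mathbf a^0\|^2/(\eta t)$.

Put $\beta=\beta_L(t)$ and $z=\max(-\lambda_{\min}(\mathcal C_t),0)$. Then $z=\max(\rho,0)+O(\eta)+o(1)$ by (22), and $\beta\ge z$ by (21). In the other direction,

$$-z\beta\le\frac{\bar{\mathbf a}^\top\mathcal C_t\bar{\mathbf a}}m=\frac{\bar{\mathbf f}^\top R_L^{-1}\bar{\mathbf f}}m-\beta^2\le\frac C{\eta t}-\beta^2 .$$

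Hence $\beta\le z+\sqrt{C/(\eta t)}$. Theorem 3.2 transfers both bounds to the network. □
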